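# The Evaluation Complexity of Primitive-Direction Stationarity in Mixed-Integer Optimization with Convex Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function and gradient evaluations are needed to find an $\varepsilon$-stationary point of a bound-constrained mixed-integer problem, when the integer variables are tested along all feasible primitive directions. We assume smooth convex continuous subproblems, $n\ge 8$ continuous variables, at least two integer variables with $M$ feasible configurations in all, and $\varepsilon\le (nM)^{-32}$. Let $T=n\log(1/\varepsilon)$. We prove that the deterministic complexity is $\Theta(MT)$, the same order as solving every subproblem. The randomized complexity is $\Theta(\sqrt M\,T)$ when $M\le T$, and lies between constant multiples of $\sqrt M\,T+M\sqrt n$ and $\sqrt M\,T+M\sqrt T$ in general. The lower bounds remain valid if derivatives of every order in the continuous variables are available.

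**MSC:** 90C11, 90C25, 90C60

## 1 Introduction

The subject of this paper is the problem
$$
\min\ f(x,z)\quad\text{s.t.}\quad x\in\Omega_x=[-1,1]^n,\qquad z\in\Omega_z=\{z\in\mathbb Z^m\mid l_z\le z\le u_z\},\tag{1}
$$
where $l_z,u_z\in\mathbb Z^m$ and $l_z<u_z$ componentwise. An *evaluation* at a feasible point returns $f(x,z)$ and $\nabla_xf(x,z)$. We write $M=|\Omega_z|$ and, for a tolerance $\varepsilon$, $T=n\log_2(1/\varepsilon)$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $\mathbf e_i$, and all constants in asymptotic notation are absolute.

For problems of this kind, Lapucci, Liuzzi, Lucidi and Mansueto [10] introduced the method `G-DFL`. It alternates gradient steps in $x$ with searches in $z$ along the primitive directions of [7, 11]. They prove that a subsequence of the iterates converges to a stationary point, but give no rate. Since stationarity is much weaker than global optimality, one may hope that a suitable version of the method reaches it without solving most of the $M$ continuous subproblems.

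We determine how far this hope is justified when each subproblem is smooth and convex, so that it can be solved with $O(T)$ evaluations. For $m\ge2$, $n\ge8$ and $\varepsilon\le(nM)^{-32}$, we prove the following.

- Deterministic algorithms need $\Theta(MT)$ evaluations to return an $\varepsilon$-stationary point. In the worst case, no choice of directions, line searches or additional steps improves on complete enumeration by more than a constant factor.
- Randomized algorithms need $\Omega(\sqrt M\,T+M\sqrt n)$ evaluations, and an alternating method with a sampled starting configuration uses $O(\sqrt M\,T+M\sqrt T)$. These bounds match for $M\le T$. Otherwise they differ by a factor $O(\sqrt{\log(1/\varepsilon)})$.

Second-order information in $x$, proposed in [10] as a topic for further research, does not affect the lower bounds. For binary variables they hold even for jointly convex objectives that can be evaluated at fractional $z$.

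The closest earlier result is due to Basu, Jiang, Kerger and Molinaro [2]. They show that deterministic first-order methods need $\Omega(2^mn\log(1/\varepsilon))$ queries to approximate a *global* minimizer of a mixed-integer convex problem. Kerger [9] has since applied their transfer theorem to function-value oracles. Such bounds do not carry over to stationarity, because an algorithm may solve a single subproblem and stop if no neighboring configuration is better at its solution. Our deterministic result recovers the order of the bound in [2] for this weaker goal, with smooth functions. Our randomized results show that the two goals nevertheless have different complexities.

The second relevant line of work concerns local search on graphs [1, 3, 12, 16], where a query returns the value of a vertex. Related hidden-path constructions give lower bounds for nonconvex continuous problems [15]. We borrow from this literature both the hard discrete instances and Aldous's sampled start [1]. Our main contribution is a reduction that makes each discrete query cost $\Omega(T)$ evaluations of smooth *convex* functions.

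This reduction faces two difficulties. First, the subproblems cannot be independent, since the minimizer of one must be a good point for the next. We therefore attach independent hidden data to the edges of a graph and combine them convexly at each vertex. Second, once a maximum of many functions is smoothed, a single gradient can expose all the functions that are tied at the query point. We control this effect with small random offsets.

Section 2 fixes the model and collects the tools we need. Section 3 gives the upper bounds. Section 4 proves the lower bounds and ends with the main theorem, and Section 5 discusses what remains open. Appendix A contains the proofs of two facts about local search.

## 2 Preliminaries

**Definition 1** (cf. [11]). A vector in $\mathbb Z^m$ is *primitive* if its entries have greatest common divisor $1$. The *primitive graph* $\mathcal G$ has vertex set $\Omega_z$, and two configurations are adjacent when their difference is primitive.

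The graph $\mathcal G$ is connected, because coordinate vectors are primitive.

**Definition 2.** A feasible point $(\bar x,\bar z)$ is *$\varepsilon$-stationary* if
$$
\begin{aligned}
\nabla_xf(\bar x,\bar z)^\top(x-\bar x)&\ge-\varepsilon&&\text{for all }x\in\Omega_x,\\
f(\bar x,\bar z)&\le f(\bar x,z)+\varepsilon&&\text{for all }z\text{ adjacent to }\bar z\text{ in }\mathcal G.
\end{aligned}\tag{2}
$$

For $\varepsilon=0$ this is the stationarity notion of [10].

**Definition 3.** The class $\mathcal F$ consists of the functions $f$ such that every $f(\cdot,z)$ is convex and differentiable on $\Omega_x$, with a $1$-Lipschitz gradient of norm at most $1$. We denote by $Q_{\rm det}$ the least $q$ such that some deterministic algorithm returns an $\varepsilon$-stationary point of every $f\in\mathcal F$ after at most $q$ evaluations. We define $Q_{\rm rand}$ likewise for randomized algorithms that succeed with probability at least $2/3$ on every $f\in\mathcal F$.

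Unless otherwise stated, we work under the following assumption. Its constants have not been optimized.

**Assumption 1.** $m\ge2$, $n\ge8$ and $0<\varepsilon\le(nM)^{-32}$.

We use the convergence rate of the center of gravity method and an embedding theorem of Fox and Sudakov.

**Lemma 1** ([5, Theorem 2.1]). *Let $g$ be convex on $\Omega_x$, with values in an interval of length $2B$. After $t$ value and gradient evaluations, the center of gravity method returns a point whose value is within $2B(1-1/e)^{t/n}$ of the minimum.*

**Lemma 2** ([6, Theorem 1.1]). *Let $H$ be a bipartite graph with $h$ vertices and maximum degree $\Delta\ge1$, and let $\alpha>0$. Every graph with $M\ge32\Delta\alpha^{-\Delta}h$ vertices and at least $\alpha\binom M2$ edges contains $H$ as a subgraph.*

A *labeling* of a graph $\Gamma=(V,E)$ is a map $\phi:V\to\{0,\dots,|V|\}$. A vertex is a *local minimum* if none of its neighbors has a smaller label, and a *query* returns one label. The next lemma adapts known arguments [1, 12, 16] and is proved in Appendix A.

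**Lemma 3.**

*(i) For every integer $j\ge0$, there are a $3$-regular bipartite graph with $|V|=6\cdot2^j$ and a strategy for answering queries with the following property. After fewer than $|V|/37$ queries, each vertex fails to be a local minimum of some labeling consistent with the answers.*

*(ii) For every $K=2^h$ with integer $h\ge1$, there is a bipartite graph with maximum degree at most $4$ and at most $2K^2$ vertices on which any randomized algorithm needs at least $K/6-1$ queries to find a local minimum with probability at least $1/2$.*

The primitive graph is dense enough to contain these graphs, whatever the shape of the box.

**Lemma 4.** *The graph $\mathcal G$ contains every bipartite graph with maximum degree at most $4$ and at most $2^{-19}M$ vertices. It also has a nonempty subgraph of minimum degree at least $M/16$.*

*Proof.* Draw two configurations independently and uniformly. Choose two coordinates, taking $R_1\le R_2$ values, and let $d_1,d_2$ be the differences in these coordinates.

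If $R_1\le7$, then $\Pr(|d_1|=1)=2(R_1-1)/R_1^2>1/8$. Suppose that $R_1\ge8$. For each prime $p$ we have $\Pr(d_i\ne0,\ p\mid d_i)\le1/p$. Since $\sum_pp^{-2}<0.46$,
$$
\Pr\big(\gcd(d_1,d_2)\ne1\big)\le\frac1{R_1}+\sum_{p<R_1}\frac1p\Big(\frac1p+\frac1{R_2}\Big)\le0.46+\frac{1+\ln R_1}{R_1}<\frac78.
$$
In both cases $\mathcal G$ has at least $M^2/16$ edges. The first claim follows from Lemma 2 with $\alpha=1/8$. For the second, repeatedly delete a vertex of degree less than $M/16$. This removes fewer than $M^2/16$ edges in all, so a nonempty graph remains. ∎

## 3 The Algorithmic Framework

Let $\eta=\varepsilon^2/(8n)$. For $f\in\mathcal F$, the values of $f(\cdot,z)$ lie in an interval of length $2\sqrt n$. By Lemma 1, $O(T)$ evaluations therefore give, deterministically, a point $\hat x(z)$ with
$$
\hat f(z):=f(\hat x(z),z)\le\min_{\Omega_x}f(\cdot,z)+\eta.
$$
The pair $(\hat x(z),z)$ satisfies the first condition in (2). Indeed, if that condition failed for some $x$, a step of size $\varepsilon/(4n)$ along $x-\hat x(z)$ would decrease $f$ by more than $\varepsilon^2/(4n)-\varepsilon^2/(8n)=\eta$, because $\|x-\hat x(z)\|^2\le4n$.

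The following scheme combines this continuous solver with a discrete search and the sampled start of [1].

> **Algorithm 1: Sampled alternating search**
>
> **Input:** an integer $1\le S\le M$.
>
> 1. Draw $S$ distinct configurations uniformly and compute $\hat x$ for each. Let $z$ be one with the least value of $\hat f$.
> 2. Evaluate $f(\hat x(z),z')$ for all neighbors $z'$ of $z$ in $\mathcal G$.
> 3. If none of these values is below $\hat f(z)-\varepsilon$, return $(\hat x(z),z)$.
> 4. Otherwise replace $z$ by a neighbor with such a value, compute $\hat x(z)$, and go to step 2.

**Proposition 1.** *$Q_{\rm det}=O(MT)$ and $Q_{\rm rand}=O(\sqrt M\,T+M\sqrt T)$.*

*Proof.* Any returned point is $\varepsilon$-stationary. A move from $z$ to $z'$ gives
$$
\hat f(z')\le f(\hat x(z),z')+\eta<\hat f(z).
$$
If $S=M$, no randomness is needed and no move occurs, which proves the first bound.

In general, sort the configurations by $\hat f$. The number of moves is at most the number of configurations preceding the whole sample, whose mean is $(M-S)/(S+1)$. The expected cost is thus $O(ST+(M/S)(M+T))$. For
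$$
S=\min\Big\{M,\Big\lceil\sqrt{M(M+T)/T}\,\Big\rceil\Big\},
$$
the expected cost is $O(\sqrt{MT(M+T)})$, where we use the first bound if $S=M$. By Markov's inequality, stopping at three times this bound leaves a success probability of at least $2/3$. ∎

*Remark 1.* If $m=1$, then $\mathcal G$ is a path, and bisection finds a local minimum $z$ of $\hat f$ with $O(T\log M)$ evaluations. Each neighbor $z'$ satisfies $f(\hat x(z),z')\ge\hat f(z')-\eta\ge\hat f(z)-\eta$, so the point is $\varepsilon$-stationary. The condition $m\ge2$ is therefore necessary for our lower bounds.

## 4 Complexity Analysis

Throughout this section, Lipschitz constants refer to $\|\cdot\|_\infty$, and
$$
\rho=\sqrt\varepsilon,\qquad\tau=12\rho,\qquad\mathcal C(x)=x+[-\rho,\rho]^n.
$$

### 4.1 Smoothing and hiding

We first pass to nonsmooth functions by local smoothing, a standard device in oracle lower bounds (see, e.g., [8]). Fix a $C^\infty$ probability density $\psi$ supported in $[-1,1]$ with $\int|\psi'|\le4$.

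**Lemma 5.** *For each $z\in\Omega_z$, let $F_z:\mathbb R^n\to\mathbb R$ be convex and $2$-Lipschitz, and set*
$$
f(x,z)=\frac\rho8\int F_z(x-\rho y)\prod_{i=1}^n\psi(y_i)\,dy.
$$
*Then $f\in\mathcal F$ and $f$ is $C^\infty$ in $x$. Its value and all its $x$-derivatives at $(x,z)$ are determined by the restriction of $F_z$ to $\mathcal C(x)$. Every $\varepsilon$-stationary point $(x,z)$ of $f$ satisfies*
$$
F_z(x)\le\min_{\Omega_x}F_z+\tau,\qquad F_z(x)\le F_{z'}(x)+\tau\quad\text{for all }z'\text{ adjacent to }z.\tag{3}
$$

*Proof.* Convexity, smoothness and locality follow from the convolution formula. Since $\|\nabla F_z\|_1\le2$ almost everywhere, $\|\nabla_xf\|\le\rho/4$. Each row of the Hessian has $\ell_1$-norm at most $(\rho/8)\cdot2\cdot(4/\rho)=1$, so this symmetric matrix has spectral norm at most $1$.

By convexity, the first condition in (2) gives $f(x,z)\le\min_{\Omega_x}f(\cdot,z)+\varepsilon$. Both inequalities in (3) now follow from $|(8/\rho)f(\cdot,z)-F_z|\le2\rho$ and $8\varepsilon/\rho=8\rho$. ∎

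Next we describe random convex functions whose maximum can be disclosed on a whole cube $\mathcal C(x)$ while little is learned about them.

**Definition 4.** A *chain of length $\ell$* consists of two objects. The first is a fixed family of convex $1$-Lipschitz functions $a^{s_1\dots s_j}$, indexed by the words in $\{\pm1\}$ of length $1\le j\le\ell$, such that
$$
a^{s_1\dots s_t}\le\bar a_j:=\max_{s=\pm1}a^{s_1\dots s_{j-1}s}\qquad\text{whenever }t\ge j.\tag{4}
$$
The second is a sequence of independent random *symbols* $(s_j,b_j)$, $1\le j\le\ell$, each uniform on $\{\pm1\}\times\{1,\dots,n\}$. The *pieces* of the chain are
$$
p_j=a^{s_1\dots s_j}-4\rho(jn+b_j),\qquad1\le j\le\ell.
$$

We consider finitely many independent chains. At any time an initial segment of the symbols of each chain is known, and the corresponding pieces are called known. Initially no symbol is known.

**Lemma 6.** *There is a procedure $\texttt{Reveal}(A,x)$, taking a point $x$ and a nonempty set $A$ of at most $n$ chains, that makes further symbols known and has the following properties.*

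*(i) After the call, the maximum of all pieces in $A$ equals the maximum of the known pieces in $A$ throughout $\mathcal C(x)$.*

*(ii) If, after the call, $j$ is the first unknown position of a chain in $A$, then this maximum at $x$ is at least $\bar a_j(x)-4\rho n(\ell+1)$.*

*(iii) Suppose that at most $q$ calls are made, each chosen using only earlier outcomes and data independent of the symbols. Then the expected number of known symbols is at most $8q$.*

*Proof.* Call the first unknown symbol of a chain *active*. It starts with $2n$ *candidates* $(s,b)$, and its list of candidates is kept from one call to the next. A *test* checks whether the symbol equals a given candidate. On success the symbol becomes known. On failure the candidate is deleted, and after $n$ failures the symbol is disclosed anyway.

An active symbol thus has more than $n$ candidates, and both signs occur among them. Given the history, it is uniform on these candidates. Hence each test succeeds with conditional probability between $1/(2n)$ and $1/n$.

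The *height* of a candidate $(s,b)$ at position $j$ is $a^{s_1\dots s_{j-1}s}(x)-4\rho(jn+b)$. Let $Y$ be the current maximum at $x$ of the known pieces in $A$, with $Y=-\infty$ if there are none. The procedure is:

> While some candidate in $A$ has height greater than $Y-2\rho$, test a highest candidate in $A$.

Since both signs occur, the highest candidate of an active symbol at position $j$ has height at least
$$
\bar a_j(x)-4\rho n(j+1).\tag{5}
$$
By (4), every piece or future candidate at a later position of that chain is at least $4\rho$ lower than (5) at $x$. At termination, all unknown pieces in $A$ are therefore at most $Y-2\rho$ at $x$. The pieces are $1$-Lipschitz, so (i) holds. Statement (ii) follows from (5).

To prove (iii), we count the tests in one call. The expected number up to the first success, or up to the end of the call if there is none, is at most $2n$. Suppose the first success occurs at height $U$. From then on $Y\ge U$, so only heights above $U-2\rho$ are tested. Symbols activated later have candidates of height at most $U-4\rho$, by the preceding paragraph. Each symbol that was already active has at most two candidates with height in $(U-2\rho,U]$, because candidates of equal sign are at least $4\rho$ apart. So at most $2n$ further tests are made.

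In all, $q$ calls make at most $4nq$ tests in expectation. The expected number of successes is at most $4q$, and so is the expected number of disclosures after $n$ failures. ∎

### 4.2 A reduction from local search

Let $\Gamma=(V,E)$ be a bipartite subgraph of $\mathcal G$ with $V\neq\emptyset$ and maximum degree at most $4$, and let $\phi$ be a labeling. Put
$$
k=\lfloor n/4\rfloor-1,\qquad\ell=\big\lfloor\tfrac1{32}\log_2(1/\varepsilon)\big\rfloor,\qquad\beta=16^{-\ell-1},\qquad\sigma=\frac\beta{4M}.
$$
We have $k\ge n/11$, $\ell\ge\frac1{64}\log_2(1/\varepsilon)$, $\beta\ge\varepsilon^{1/8}/16$ and $\ell+1\le\varepsilon^{-1/32}$. Together with Assumption 1, these give
$$
k\ell\ge T/704,\qquad5\rho n(\ell+1)\le\beta/2,\qquad\tau\le\sigma^2/40.\tag{6}
$$

By König's edge-coloring theorem, $\Gamma$ has a proper edge coloring with colors $1,\dots,4$. For every color missing at a vertex, add a loop of that color. Each vertex then meets exactly one edge of each color. Name $4+4k$ of the continuous variables $\theta_c$ and $w_{c,i}$, for $1\le c\le4$ and $1\le i\le k$. The remaining variables are not used.

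To each edge or loop of color $c$ we attach $k$ independent chains of length $\ell$. In the $i$-th chain, write $\theta=\theta_c$ and $w=w_{c,i}$, and set
$$
y_j=-\sum_{t=1}^js_t4^{-t},\qquad a^{s_1\dots s_j}(x)=4^{-j}\Big(s_j(w-\theta y_{j-1})+\tfrac12\,4^{-j}|\theta|\Big).
$$
For $\theta=1$, this is a nested bisection in the style of Nemirovski and Yudin [14]; see [4] for a distributional version. Homogenizing in $\theta$ will allow four such constructions to coexist in one convex function.

These functions are convex and $1$-Lipschitz, and
$$
\bar a_j(x)=4^{-j}|w-\theta y_{j-1}|+\tfrac12\,16^{-j}|\theta|.\tag{7}
$$
For $t>j$ we have $|y_{t-1}-y_{j-1}|+\frac12\,4^{-t}\le\frac43\,4^{-j}$. Hence
$$
a^{s_1\dots s_t}(x)\le4^{-j-1}\big(|w-\theta y_{j-1}|+\tfrac43\,4^{-j}|\theta|\big)\le\bar a_j(x),
$$
which verifies (4). All pieces are negative at $(\theta,w)=(0,0)$. They are also negative at $(\theta,w)=(1,y_\ell)$, because $s_j(y_\ell-y_{j-1})\le-\frac23\,4^{-j}$.

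For $v\in V$, let $A_v$ be the set of $4k\le n$ chains attached to the edges at $v$, and define
$$
P_v(x)=\max\Big\{0,\ \tfrac14\Big(1-\sum_{c=1}^4\theta_c\Big),\ \max_{p\text{ a piece in }A_v}p(x)\Big\}.
$$
Let $D_c(x)$ be the $\ell_\infty$-distance from $x$ to the affine space
$$
L_c=\{x\mid\theta_c=1,\ \ \theta_{c'}=w_{c',i}=0\text{ for all }c'\ne c\text{ and all }i\}.
$$
Note that $D_c\le2$ on $\Omega_x$. On $L_c$, the pieces of the other colors are negative. Consequently,
$$
P_u=P_v\text{ on }L_c\quad\text{whenever }\{u,v\}\text{ is an edge of color }c.\tag{8}
$$

Let $c(v)$ be the smallest color of an edge joining $v$ to a neighbor of least label in $\Gamma$, loops excluded. If $v$ is isolated, let $c(v)=1$. Define
$$
C_v=\phi(v)+\tfrac14D_{c(v)},\qquad F_v=P_v+\max\{P_v,\sigma C_v\}.
$$
For $z\notin V$, let $F_z$ be the constant $5+\operatorname{dist}_{\mathcal G}(z,V)$. All these functions are convex and $2$-Lipschitz. Lemma 5 turns them into an instance $f^{\phi,\omega}\in\mathcal F$, where $\omega$ denotes the collection of all symbols.

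**Proposition 2.**

*(i) For every $\phi$ and $\omega$, the integer part of any $\varepsilon$-stationary point of $f^{\phi,\omega}$ is a local minimum of $\phi$ on $\Gamma$.*

*(ii) An algorithm making at most $q$ evaluations of $f^{\phi,\omega}$ can be simulated with at most $80q/(k\ell)$ queries to $\phi$ in expectation. This also holds if the queries are answered by an adaptive strategy that sees only the queries.*

*Proof.* (i) Let $v\in V$ and $c=c(v)$. Consider the point of $L_c\cap\Omega_x$ whose unused coordinates vanish and whose coordinate $w_{c,i}$ is the number $y_\ell$ of the $i$-th chain of color $c$ at $v$. There $P_v=D_c=0$. Since $F_v\ge P_v+\sigma C_v$ everywhere,
$$
\min_{\Omega_x}F_v=\sigma\phi(v).\tag{9}
$$
In particular, $F_v\le5$ on $\Omega_x$. Every $z\notin V$ thus has a neighbor whose function is smaller by at least $1$ throughout $\Omega_x$, so it cannot satisfy (3).

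Now let $(x,v)$ satisfy (3), with $v\in V$. By (9),
$$
P_v(x)+\tfrac\sigma4D_c(x)\le\tau.
$$
Suppose that $v$ is not a local minimum. Then its edge of color $c$ leads to a vertex $u$ with $\phi(u)\le\phi(v)-1$. By (8), Lipschitz continuity and (6),
$$
P_u(x)\le P_v(x)+2D_c(x)\le8\tau/\sigma\le\sigma/5.
$$
It follows that
$$
F_u(x)\le2P_u(x)+\sigma C_u(x)\le\tfrac25\sigma+\sigma\big(\phi(v)-\tfrac12\big)\le F_v(x)-\tfrac\sigma{10}<F_v(x)-\tau,
$$
which contradicts (3).

(ii) Call an edge or loop *open* once all its $k\ell$ symbols are known. When an edge opens, the simulator queries $\phi$ at its endpoints and at their neighbors in $\Gamma$. This takes at most $10$ queries.

An evaluation with $z\notin V$ requires no information. For an evaluation at $(x,v)$ with $v\in V$, the simulator calls $\texttt{Reveal}(A_v,x)$, which determines $P_v$ on $\mathcal C(x)$. If some edge at $v$ is now open, then $C_v$ is known, and so is $F_v$ on $\mathcal C(x)$.

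Suppose instead that no edge at $v$ is open. If all $\theta_c<1/8$, then $P_v(x)\ge1/8\ge\beta$. Otherwise some $\theta_c\ge1/8$, and the edge of color $c$ has a chain with an unknown symbol. Lemma 6(ii) and (7) then give $P_v(x)\ge\beta-4\rho n(\ell+1)$. In either case, (6) yields
$$
P_v\ge\beta/2\ge\sigma(M+1)\ge\sigma C_v\quad\text{on }\mathcal C(x).
$$
Thus $F_v=2P_v$ on $\mathcal C(x)$, whatever $\phi$ is.

By Lemma 5, the simulator can answer every evaluation exactly. By Lemma 6(iii), the expected number of open edges is at most $8q/(k\ell)$. ∎

**Proposition 3.** *$Q_{\rm det}=\Omega(MT)$ and $Q_{\rm rand}=\Omega(\sqrt M\,T)$.*

*Proof.* Take a successful randomized algorithm with budget $q$, and abort its simulation if it needs more than $800q/(k\ell)$ queries. By Proposition 2 and Markov's inequality, the resulting procedure finds a local minimum of any labeling with probability at least $2/3-1/10>1/2$.

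If $\Gamma$ is a single edge, this is impossible without a query. Hence $Q_{\rm det}\ge Q_{\rm rand}\ge k\ell/800$, which by (6) proves both claims for bounded $M$.

For large $M$, let $K$ be the largest power of two with $2K^2\le2^{-19}M$. By Lemma 4, we can take for $\Gamma$ the graph of Lemma 3(ii). Then $800q/(k\ell)\ge K/6-1$, so $q=\Omega(\sqrt M\,T)$.

For a deterministic algorithm, take instead a graph from Lemma 3(i) with $2^{-20}M<|V|\le2^{-19}M$. Answer the simulator's queries by the strategy of that lemma, switching to any fixed consistent labeling if their number reaches $|V|/37$. Suppose that $80q/(k\ell)<|V|/37$. Then, for some $\omega$, the simulation ends after fewer than $|V|/37$ queries. Choose a consistent $\phi$ for which the returned configuration is not a local minimum. On $f^{\phi,\omega}$ the algorithm receives the same answers and returns the same point, which is not $\varepsilon$-stationary by Proposition 2(i). Therefore $q=\Omega(MT)$. ∎

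### 4.3 The cost of repeated discrete searches

When $M$ is large, the discrete searches in Algorithm 1 cost more than the subproblems solved between them. We now show that about $\sqrt n$ such searches cannot be avoided.

Assume that $M\ge64n$ and put $K=\lfloor\sqrt n\rfloor$. By Lemma 4, fix a subgraph of $\mathcal G$ of minimum degree at least $M/16$, and a vertex $z_0$ in it. For $0\le j<K$, choose $z_{j+1}$ uniformly among the neighbors of $z_j$ in this subgraph that have not yet been visited. There are always at least $M/32$ of them. Independently, choose a uniformly random sequence of distinct indices $i_0,\dots,i_K\in\{1,\dots,n\}$.

We call the pairs $(z_j,i_j)$, for $j\ge0$, and $(z_j,i_{j-1})$, for $j\ge1$, *holes*. A *probe* of $(z,i)$ reports whether this pair is a hole. If it is, and $z=z_j$, the probe also returns $j$, $i_j$ and, for $j\ge1$, $i_{j-1}$.

**Lemma 7.** *An algorithm making at most $r$ probes returns $(z_K,i_K)$ with probability at most $384(r+1)/(MK)$.*

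*Proof.* Count the output as one more probe. We compare the game with a modified one that keeps a counter $J$, initially $0$, and in which $z_0,i_0,\dots,z_J,i_J$ have been disclosed. A probe of $(z,i)$ is treated as follows.

- If $z\in\{z_0,\dots,z_J\}$, it is answered correctly.
- Otherwise, if $J<K$ and $i=i_J$, it is answered correctly by checking whether $z=z_{J+1}$. The counter increases by one after a success, or after $\lceil M/64\rceil$ failures at its current value.
- Every other probe is answered negatively.

The answers in the two games agree until the first incorrect one.

Condition on the history of the modified game, with $J<K$. Then $z_{J+1}$ is uniform on at least $M/64$ configurations, and each later $z_j$, given its predecessors, is uniform on at least $M/32$. The indices $i_j$ with $j>J$ are independent of the configurations, and each is uniform on at least $n/2$ values. An incorrect answer requires $z=z_j$ and $i\in\{i_{j-1},i_j\}\setminus\{i_J\}$ for some $j>J$. Its probability is at most
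$$
K\cdot\frac{64}M\cdot\frac4n\le\frac{256}{MK}.
$$
Successes and failures each contribute at most $64(r+1)/M$ to the expected final value of $J$. Hence $\Pr(J=K)\le128(r+1)/(MK)$. If the output is right, then either some answer was incorrect or $J=K$. Adding the two probabilities proves the lemma. ∎

**Proposition 4.** *$Q_{\rm rand}=\Omega(M\sqrt n)$.*

*Proof.* If $M<64n$, then $M\sqrt n\le8\sqrt M\,T$ and Proposition 3 applies. Assume that $M\ge64n$, and now set $\sigma=1/(4n^2)$. Assumption 1 gives
$$
8\rho n\le\frac1{4n},\qquad4\rho n+\tau<\frac\sigma4,\qquad\tau\le\frac{\sigma^2}{40}.
$$

Attach to every pair $(z,i)$ an independent chain of length one with $a^{\pm1}(x)=x_i$. Its only piece is $p_{z,i}(x)=x_i-4\rho(n+b_{z,i})$. Let
$$
\tilde P_z(x)=\max\Big\{\tfrac1n\Big(1-\sum_ix_i\Big),\ \max_ip_{z,i}(x)\Big\},
$$
and let $P_z$ be the same maximum with the pieces at holes omitted. Distinguishing whether or not $\max_ix_i\le1/(2n)$, we see that $\tilde P_z\ge1/(4n)$ everywhere. With $d(z)=\operatorname{dist}_{\mathcal G}(z,z_0)$, define
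$$
F_z(x)=\frac\sigma4d(z)+\begin{cases}\max\big\{P_z(x),\ \sigma\big(K-j+\frac18\|x-\mathbf e_{i_j}\|_\infty\big)\big\}&\text{if }z=z_j,\\ \tilde P_z(x)&\text{if }z\text{ is off the path.}\end{cases}
$$
These functions are convex and $1$-Lipschitz, so Lemma 5 yields an instance $f\in\mathcal F$. On $[-2,2]^n$ we have, for every $z$ and $j$,
$$
\sigma\big(K-j+\tfrac18\|x-\mathbf e_{i_j}\|_\infty\big)\le\frac1{4n}\le\tilde P_z(x).\tag{10}
$$

We first locate the points $(x,z)$ that satisfy (3). If $z$ is off the path, take a neighbor $u$ with $d(u)=d(z)-1$. By (10) and $\tilde P_u\le\tilde P_z+4\rho n$,
$$
F_u(x)\le F_z(x)+4\rho n-\sigma/4<F_z(x)-\tau,
$$
contrary to (3). So $z=z_j$ for some $j$. The minimum of $F_{z_j}$ is $\sigma(K-j)+\sigma d(z_j)/4$, attained at $\mathbf e_{i_j}$. Hence (3) gives
$$
\|x-\mathbf e_{i_j}\|_\infty\le8\tau/\sigma\le\sigma/5.
$$
If $j<K$, then $(z_{j+1},i_j)$ is a hole and $d(z_{j+1})\le d(z_j)+1$. Therefore
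$$
F_{z_{j+1}}(x)\le F_{z_{j+1}}(\mathbf e_{i_j})+\frac\sigma5\le\min_{\Omega_x}F_{z_j}-\frac{5\sigma}8+\frac\sigma5<F_{z_j}(x)-\tau,
$$
again contrary to (3). Thus $z=z_K$, and $i_K$ is the index of the largest coordinate of $x$.

To simulate an evaluation at $(x,z)$, call $\texttt{Reveal}$ on all $n$ chains of $z$. Then probe every pair $(z,i)$ whose symbol is known and which has not been probed before.

If no hole of $z$ has been found, all known pieces of $z$ occur in $P_z$. Lemma 6(i) and (10) then show that $F_z=\tilde P_z+\sigma d(z)/4$ on $\mathcal C(x)$, and that this function is known there. If a hole has been found, we know that $z=z_j$, together with $j$, $i_j$ and all holes of $z$. A second call, on the chains of $z$ that are not holes, determines $F_z$ on $\mathcal C(x)$.

By Lemma 6(iii), $q$ evaluations need at most $16q$ probes in expectation. Allowing $160q$ probes, a successful algorithm finds $(z_K,i_K)$ with probability greater than $1/2$. Lemma 7 gives $160q+1>MK/768$. Since $q\ge1$ by Proposition 3, we obtain $q=\Omega(M\sqrt n)$. ∎

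### 4.4 The main result

**Theorem 1.** *Let $m\ge2$, $n\ge8$ and $0<\varepsilon\le(nM)^{-32}$, and let $T=n\log_2(1/\varepsilon)$. For problem (1) on the class $\mathcal F$, there are absolute constants $c,C>0$ such that*
$$
c\,MT\le Q_{\rm det}\le C\,MT
$$
*and*
$$
c\,\big(\sqrt M\,T+M\sqrt n\big)\le Q_{\rm rand}\le C\,\big(\sqrt M\,T+M\sqrt T\big).
$$
*In particular, $Q_{\rm rand}=\Theta(\sqrt M\,T)$ if $M\le T$. The lower bounds hold even if $f$ is $C^\infty$ in $x$ and each evaluation returns all its $x$-derivatives.*

*Proof.* The bounds are Propositions 1, 3 and 4. If $M\le T$, then $M\sqrt T\le\sqrt M\,T$. Both simulations determine $F_z$ on all of $\mathcal C(x)$, so by Lemma 5 they can return derivatives of every order. ∎

*Remark 2.* Randomization gives no such saving for global optimization. In Section 4.2, take $\Gamma$ edgeless with $V=\Omega_z$, and let $\phi$ be $0$ at one random vertex and $1$ elsewhere. By (9) and the estimates in Lemma 5, a global $\varepsilon$-minimizer identifies that vertex. Doing so takes $\Omega(M)$ queries, and hence $\Omega(MT)$ evaluations by Proposition 2(ii). For $M\le T$, randomized algorithms therefore reach stationarity a factor $\Theta(\sqrt M)$ faster than global optimality.

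*Remark 3.* If $\Omega_z=\{0,1\}^m$, neither joint convexity nor relaxing integrality removes the lower bounds. Let $\chi\ge0$ be a $C^\infty$ function supported in $(-\frac12,\frac12)^m$ with $\chi(0)=1$. Given one of our instances $f$, define
$$
g(x,z)=\sum_{v\in\{0,1\}^m}\chi(z-v)f(x,v)+\frac\varepsilon{8n}\|x\|^2+\Lambda\sum_{i=1}^mz_i(z_i-1).
$$
The $xx$-block of its Hessian is at least $\frac\varepsilon{4n}I$. The other blocks of the Hessian of the first sum are bounded on $\Omega_x\times\mathbb R^m$, uniformly over our instances. So $g$ is jointly strongly convex there for a large $\Lambda$ that does not depend on the hidden data.

Evaluating $g$ and its full gradient at any real $z$ takes at most one evaluation of $f$. Moreover, every $(\varepsilon/2)$-stationary point of $g$ is $\varepsilon$-stationary for $f$. The lower bounds of Theorem 1, with $M=2^m$, thus apply to finding $(\varepsilon/2)$-stationary points of these jointly convex functions. No restriction on the curvature in $z$ is imposed here.

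## 5 Conclusions

Under Assumption 1, Theorem 1 limits any rate that can be added to the convergence theorem of [10], even when all continuous subproblems are convex. A deterministic method cannot improve, in order, on solving every subproblem. A sampled start followed by alternating searches does improve on it, and is optimal among all randomized methods when $M\le n\log_2(1/\varepsilon)$.

For larger $M$, our randomized bounds leave a gap of at most $O(\sqrt{\log(1/\varepsilon)})$. The lower bounds also do not cover $n\le7$, moderate accuracy, or subproblems with a prescribed condition number. The last case is of particular interest for large-scale gradient methods.

## Appendix A. Local search is hard on bipartite graphs of degree at most four

*Proof of Lemma 3(i).* We use the adversary of Llewellyn, Tovey and Trick [12] on an expander. By taking repeated $2$-lifts of $K_{3,3}$, Marcus, Spielman and Srivastava [13] obtain, for every $j\ge0$, a $3$-regular bipartite graph on $6\cdot2^j$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. In this graph, at least $(3-2\sqrt2)|W|/2\ge|W|/12$ edges leave any set $W$ with $|W|\le|V|/2$.

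If deleting a set $X$ leaves only components of size at most $|V|/2$, summing over these components gives $(|V|-|X|)/12\le3|X|$, that is, $|X|\ge|V|/37$. So, after fewer than $|V|/37$ queries, the unqueried vertices induce a graph with a unique component $W$ of size greater than $|V|/2$.

The adversary keeps $W$ unlabeled and gives distinct labels in $\{1,\dots,|V|\}$ to all other vertices. Initially $W=V$. A query outside $W$ receives its assigned label. After a query $v\in W$, let $W'\subset W$ be the new large component. The set $W\setminus W'$ is connected, and $v$ has a neighbor in $W'$. The adversary gives the largest unused labels to $W\setminus W'$, increasing with the distance from $v$ within that set.

Every labeled vertex then has a neighbor that has, or will receive, a smaller label. Any prescribed vertex of the final set $W$ also fails to be a local minimum if we complete the labeling by giving it the largest unused label. ∎

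*Proof of Lemma 3(ii).* We hide a random path as in [1], using a clock coordinate as in [16]. The vertices are the pairs $(t,a)$ with $0\le t\le K$ and $a\in\{0,1\}^{\min\{t,h\}}$. Join $(t,a)$ to $(t+1,a')$ if $a'$ is obtained by appending a bit to $a$ and keeping at most the last $h$ bits. This graph is bipartite, has maximum degree at most $4$, and satisfies $2K\le|V|\le2K^2$.

Draw $\xi\in\{0,1\}^K$ uniformly. Its path visits, in layer $t$, the word formed by the last $\min\{t,h\}$ bits of $\xi_1\dots\xi_t$. Set $\phi=K-t$ on the path and $\phi=K+t$ elsewhere. The end of the path is the only local minimum.

Consider an algorithm with $r$ queries, and count its output as one more query. Modify the oracle as follows, where $J$ is the number of initial bits of $\xi$ disclosed so far.

- A query $(t,a)$ with $t\le J$ is answered from the disclosed bits.
- If $J<t\le J+h$, then $a$ prescribes $\xi_{J+1},\dots,\xi_t$. Disclose these bits in order, stopping at the first disagreement, and answer correctly. This discloses at most two bits in expectation.
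- If $t>J+h$, answer that the vertex is off the path. The undisclosed bits are uniform, so this answer is incorrect with probability $2^{-h}=1/K$.

If the algorithm succeeds with the true oracle, then in the modified game either some answer is incorrect or $J$ reaches $K$. These events have probabilities at most $(r+1)/K$ and $2(r+1)/K$. Success with probability at least $1/2$ therefore requires $r\ge K/6-1$. ∎
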